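# When Privacy Costs Space: $\ell_p$ Sketches of a Streamed Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A few random combinations of the rows of an $n\times d$ matrix $A$ suffice to estimate $\|Av\|_2$ for a query $v$. This sketch can be published under differential privacy with essentially no extra memory. Without privacy, stable sketches estimate $\|Av\|_p$ in the same $\tilde O(d)$ bits for every $0<p<2$.

We show that for every $p\in(0,4)$ other than $2$, a one-pass mechanism that publishes an $(\varepsilon,\delta)$-differentially private $\ell_p$ sketch needs $\Omega(d^2/\log n)$ bits of memory. The bound is unconditional and holds for insertion-only streams, with privacy for single rows. For a constant $c=c(p)$, it assumes an error parameter at most $c(\log n)^{-(p+1)/2}$, $\varepsilon\le cd/\log n$, $\delta\le 1/(4n)$ and $\log n\le c\sqrt d$.

For randomly ordered streams with a large polynomial number of bounded rows, we give matching mechanisms, which in general take exponential time. In that setting, at sufficiently small inverse-polylogarithmic error, the optimal private memory is $\tilde\Theta(d)$ for $p=2$ and $\tilde\Theta(d^{\max\{2,p/2\}})$ for every other $p>0$. Privacy therefore costs a polynomial factor in space exactly when $p<4$ and $p\ne2$.

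## 1 Introduction

Many questions about a data matrix $A$, with one row for each of $n$ people and one column for each of $d$ features, ask for the norm of a vector $Av$. For centered data, $\|Av\|_2^2$ measures the variance in direction $v$. If one column holds a response, $\|Av\|_1$ is the least-absolute-deviations loss of a linear model. A *sketch* is a summary, computed in one pass over the rows, from which such a norm can be estimated for a query chosen later. A differentially private sketch can be published once and then queried by anyone at no further cost in privacy.

**Motivation of this work.** Blocki *et al.* [BBDS12] showed that the Gaussian sketch is private when the singular values of $A$ are large. Upadhyay [Upa14] used this idea to propose private streaming mechanisms for low-rank approximation, regression and matrix multiplication, in the space of the best non-private algorithms. That paper asks whether the sketch-based approach is compatible with privacy, and notes that its own privacy argument is specific to Gaussian matrices.

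Without privacy, the Gaussian sketch is one member of a family. Indyk's $p$-stable sketches [Ind06] estimate $\|Av\|_p$ in $\tilde O(d)$ bits for every $0<p\le2$. One may hope that they too can be made private, by adding noise, by hiding the sketching matrix, or by using a different data structure.

**The Euclidean case is an exception.** We show that, at inverse-polylogarithmic error, none of these approaches works for $p<2$. A private mechanism needs $\tilde\Omega(d^2)$ bits, even though each query has to be answered correctly only with probability $2/3$. For randomly ordered streams we determine the optimal memory for every $p$.

**Privacy model used in this paper.** Two streams of $n$ rows are *neighbouring* if they differ in one row. Each row appears once, so this is event-level privacy.

**Definition 1.1.** A mechanism $\mathfrak M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathfrak M(A)\in O]\le e^\varepsilon\Pr[\mathfrak M(A')\in O]+\delta$ for all neighbouring $A,A'$ and all sets $O$ of outputs.

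Only the published output must be private. The memory and the random coins stay secret.

### 1.1 Problem Statements and our Results

The rows $a_1,\dots,a_n$ of $A$ have $O(\log nd)$-bit entries and satisfy $\|a_i\|_2\le\sqrt d$. We write
$$F_p(A,v)=\frac1n\|Av\|_p^p=\frac1n\sum_{i=1}^n|\langle a_i,v\rangle|^p .$$

**Problem 1 ($(\alpha,p)$-sketch).** Read the rows of $A$ once and publish an output that determines an estimate $\hat F(v)$ for each unit vector $v$. For every fixed $A$ and $v$, with probability at least $2/3$,
$$|\hat F(v)-F_p(A,v)|\le\alpha\,(F_p(A,v)+1).$$
In the *random-order* version, the probability is also over a uniformly random ordering of the rows. Privacy is always required for every ordering.

This is the subspace sketch problem of Li, Wang and Woodruff [LWW21], with an additive term because privacy rules out purely multiplicative error. Our main result is the following (see Theorem 4.1).

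> **Theorem (Informal).** Let $p\in(0,4)\setminus\{2\}$, and let $c>0$ be a small constant depending on $p$. Suppose that $n$ is large, $\log n\le c\sqrt d$, $\alpha\le c(\log n)^{-(p+1)/2}$, $\varepsilon\le cd/\log n$ and $\delta\le1/(4n)$. Then publishing an $(\varepsilon,\delta)$-differentially private $(\alpha,p)$-sketch takes $\Omega(d^2/\log n)$ bits of memory, even in random order.

Neither a large polynomial number of rows nor a very large $\varepsilon$ avoids this cost. The bound is tight in random order (see Theorem 5.2).

> **Theorem (Informal).** Let $p>0$, $d^{p+3}\le n\le\mathrm{poly}(d)$ and $\alpha,\varepsilon\ge1/\mathrm{polylog}(d)$. In random order, an $(\varepsilon,0)$-differentially private $(\alpha,p)$-sketch can be computed with $\tilde O(d^{\max\{2,p/2\}})$ bits of memory and exponential time.

Table 1 combines these theorems with the bounds for even $p$ and the non-private bounds of Section 5.

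| Norm | Without privacy | With privacy | Cost of privacy |
|---|---|---|---|
| $0<p<2$ | $\tilde\Theta(d)$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d)$ |
| $p=2$ | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ | $\tilde\Theta(1)$ |
| $2<p<4$ | $\tilde\Theta(d^{p/2})$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^{2-p/2})$ |
| $p\ge4$ | $\tilde\Theta(d^{p/2})$ | $\tilde\Theta(d^{p/2})$ | $\tilde\Theta(1)$ |

*Table 1: Optimal memory, in bits, for random-order streams. Here $d^{p+3}\le n\le \mathrm{poly}(d)$, $\alpha=(\log d)^{-a}$ for any fixed $a>(p+1)/2$, $\varepsilon=1$ and $0\le\delta\le1/(4n)$.*

**Comparison and tightness.** We know of no earlier memory lower bound for private $\ell_p$ sketches beyond the non-private bounds of [LWW21]. Das and Dasgupta [DD25] bound the *noise* needed by linear sketches whose sketching matrix is public. Our bound concerns memory, and it covers nonlinear sketches with secret randomness.

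Dinur, Stemmer, Woodruff and Zhou [DSWZ23] separate private from non-private space for a problem built from encryption, under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] give unconditional separations under user-level privacy and continual release, where one person contributes many updates. Their gaps are exponential and ours is polynomial. Ours needs no hardness assumption, one update per person and a single release.

All lower bounds in Table 1 also hold in arbitrary order. So do the non-private upper bounds, and the private ones for even integers $p$. For other $p$, we prove only $\tilde O(d^{\max\{3,p\}})$ in arbitrary order, and we leave this gap open. We also leave open the case of constant $\alpha$.

Some restriction on $\delta$ is necessary. The non-private sketch of Section 5.3 looks at only $\tilde O(d^{p/2})$ random rows, so it is $(0,\tilde O(d^{p/2})/n)$-private.

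### 1.2 Our Techniques

**The hard distribution.** We compare uniform rows $x\in\{\pm1\}^d$ with rows whose density is modulated by $\cos(\lambda\langle x,v\rangle)$ for a hidden $v$, where $\lambda\approx\sqrt{\log n/d}$. This is a discrete relative of continuous LWE [BRST21]. For $p\in(0,4)\setminus\{2\}$, the singularity of $|z|^p$ at zero makes the modulation change $F_p$ in direction $v$ by $1/\mathrm{polylog}(n)$. An accurate sketch must therefore depend on $v$.

**Small memory depends on $v$ through few rows.** We run the mechanism on uniform rows and maintain, in the analysis only, a small set of *selected* rows. Reweighting only the selected rows approximately reproduces the behaviour of the mechanism on the modulated stream. A set stays selected only if the memory reveals $\Omega(d/\log n)$ bits per row about it. This keeps the set small.

At the end we impose the same rule with the published output in place of the memory. A private output almost never reveals that much about any set of rows. The selected set is then empty, and the output is nearly independent of $v$.

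**Dropping rows.** The difficult step is to unselect a block of rows about which little is known. All rows share the same $v$, and the total information about the block can far exceed $d$ bits.

Noise is essential here. If every row lay in a hidden hyperplane over $\mathbb F_2$, the sum of a random subset of rows would lie in it too, while typically revealing nothing about any one row. We spend the noise over $O(\log n)$ rounds of random erasures. An entropy argument shows that each round removes a constant fraction of the block.

**The mechanism.** To find the rows with $|\langle a_i,v\rangle|\ge t$, for $t\ge1$, it suffices to project to about $d/t^2$ dimensions. Their frequency is needed to within about $t^{-p}$. Private multiplicative weights achieves this in $(d/t^2)^2t^p=d^2t^{p-4}$ bits, which explains the threshold at $p=4$.

**Related Works.** Several classical sketches of a single vector are private at little or no cost, including the Flajolet–Martin sketch [SST20] and stable sketches for $p\le1$ [WPS22]. Our obstruction concerns the dependence on the number of columns. Upadhyay [Upa18] develops small-space private low-rank factorization. Lower bounds for pan-privacy [DNPRY10, CU21] require the memory itself to be private, which we do not.

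Quadratic memory bounds for learning begin with Raz [Raz16]. Our extractor condition is a variant of that of Garg, Raz and Tal [GRT18], and [GKLR21] treats noisy samples. Those results say that $v$ cannot be learned. A sketch does not have to learn $v$, and non-private sketches do not, so those results do not give our bound.

The decomposition in Lemma 3.4 is the density-restoring partition of [GLMWZ16, GPW17]. A related technique is used in [DSWZ23]. Lemma 3.5 is akin to the max-information bounds of [RRST16]. Rao and Yehudayoff [RY18], extending [CR12], proved a Fourier estimate of the same kind as Lemma 4.2. We derive the version we need from Beckner's inequality. Our mechanism combines private multiplicative weights [HR10, HLM12] with level sets in the spirit of [IW05].

## 2 Notations and Basic Preliminaries

Logarithms are natural unless a base is shown. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $nd$. For a tuple $x$ and an index set $I$, we write $x_I=(x_j)_{j\in I}$. For a function $g$ of one row, $g(x_I)$ means $\prod_{j\in I}g(x_j)$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The mean of a function $q$ over a multiset or distribution $D$ is $q(D)$.

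**Streaming model.** A mechanism with $S$ bits of memory carries an $S$-bit string from one row to the next. Its updates and its output may be arbitrary functions, and may depend on the time. It may read a secret random string $\rho$ at any step, and $\rho$ is not counted as memory.

**Analysis and probability.** We use three standard results.

**Theorem 2.1** (Beckner [Bec75]). Let $0<\tau\le1$, $r=1+\tau^2$ and $r'=r/(r-1)$. For $\varphi:\{\pm1\}^d\to\mathbb C$ with Fourier coefficients $\hat\varphi(J)$, let $\mathcal T\varphi(v)=\sum_{J\subseteq[d]}(\mathrm i\tau)^{|J|}\hat\varphi(J)\prod_{k\in J}v_k$. Then $\|\mathcal T\varphi\|_{r'}\le\|\varphi\|_r$ under the uniform probability measure.

**Lemma 2.2** ([Ach03]). For $0<\zeta\le1$ there is $k=O(\zeta^{-2}\log n)$ such that a $k\times d$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt k$ has the following property. For fixed $x,y$, we have $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\zeta\|x\|_2\|y\|_2$ with probability at least $1-n^{-3}$.

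**Lemma 2.3** (Bernstein's inequality, which holds without replacement by [Hoe63]). Let $q$ be $\{0,1\}$-valued, and let $E$ be a uniform sample of $B$ items drawn without replacement from $D$. For $\alpha,\gamma\in(0,1]$, we have $|q(E)-q(D)|\le(\alpha q(D)+\gamma)/8$ except with probability $2e^{-\Omega(B\alpha\gamma)}$.

**Differential privacy.** We use the following facts [DR14, MT07].

- Post-processing preserves privacy, and the parameters of $(\varepsilon,0)$-private mechanisms add under composition.
- Adding independent Laplace noise of scale $\Delta/\varepsilon$ to a vector of $\ell_1$-sensitivity $\Delta$ is $(\varepsilon,0)$-private.
- Given $N$ options whose scores have sensitivity $\Delta$, the exponential mechanism is $(\varepsilon,0)$-private. With probability at least $1-\beta$, it returns an option whose score is within $(2\Delta/\varepsilon)\log(N/\beta)$ of the best.

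## 3 Private Sketch Generation in Small Space

Let $\mathcal X$ and $\mathcal V$ be finite sets, and let $\mu$ be the uniform distribution on $\mathcal X$. Probabilities and expectations over $v\in\mathcal V$ are uniform.

**Definition 3.1.** A function $h:\mathcal X\times\mathcal V\to[-1,1]$ is a *$(b,T,\eta)$-extractor* if $\sum_x\mu(x)h(x,v)=0$ for all $v$, and every $f$ with $0\le f\le e^b\mu$ and $\sum_xf(x)\le1$ satisfies
$$\Pr_v\Big[\,\Big|\sum_xf(x)h(x,v)\Big|>\eta\Big]\le e^{-T}.$$

Put $g_v(x)=1+h(x,v)/4$, and let $\mu_v$ be the distribution $\mu_v(x)=\mu(x)g_v(x)$. For a given mechanism, let $P_0$ and $P_v$ be the laws of its output on $n$ independent rows from $\mu$ and from $\mu_v$.

**Theorem 3.2.** Let $n\ge16$, and let $h$ be a $(b,T,n^{-5})$-extractor with $T\ge10\log n$. Put
$$L=\lceil4\log n\rceil,\qquad K=\frac b{20L},$$
and suppose $K\ge\varepsilon+4\log n$. Every one-pass $(\varepsilon,\delta)$-differentially private mechanism with finitely many outputs and $S\le KT/2$ bits of memory satisfies
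$$\mathbb E_v\,\mathrm{TV}(P_v,P_0)\le n\delta+7/n .$$

We keep these hypotheses throughout the section and set $t=\min\{n,\lfloor S/K\rfloor+1\}$. Note that $L\le n$ and $e^{-K}\le n^{-4}$. There are finitely many deterministic mechanisms with the given rows, memory and outputs, so we may assume that $\rho$ has finite range.

### 3.1 Dropping a Dense Block

A distribution $\nu$ on $\mathcal X^E$ is *dense* if its marginals satisfy $\nu(x_J)\le e^{2K|J|}\mu(x_J)$ for all $J\subseteq E$ and all $x_J$.

**Lemma 3.3.** Let $\nu$ be dense, with $|E|\le t$. There is a function $B\ge0$ with $\mathbb E_vB(v)\le Lt(3/2)^te^{-T}$ such that, for every $v$,
$$\mathbb E_{x\sim\nu}\,g_v(x_E)\ge1-3n^{-3}-B(v).$$

*Proof.* We sample $x\sim\nu$ and gradually erase its coordinates, replacing them by a symbol $\bot$ with $h(\bot,v)=0$. Each coordinate has an amplitude $\theta_j$, initially $1/4$. We track
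$$G(v)=\mathbb E\prod_{j\in E}\big(1+\theta_jh(x_j,v)\big),$$
where the expectation is over the current law of $x$. The initial value $G_0$ is the quantity to be bounded.

*The process.* Let $\beta=1/(2L)$. There are $L$ rounds, and each round performs one step for every $j\in E$ in turn.

In the step for $j$, let $z$ denote the other coordinates in their current form, and let $u(\cdot\mid z)$ be the current conditional law of $x_j$. Call $y\in\mathcal X$ *heavy* if $u(y\mid z)>e^b\mu(y)$, and *light* otherwise. If $x_j$ is light, erase it. If it is heavy, erase it with probability $\beta$. In all cases, replace $\theta_j$ by $\theta_j/(1-\beta)$.

The process does not depend on $v$. Since $(1-\beta)^L\ge1/2$, all amplitudes stay at most $1/2$.

*A step barely increases $G$.* Let $\Pi_z(v)\in[0,(3/2)^t]$ be the product of the factors other than the $j$-th. For heavy values, the larger amplitude exactly compensates for the erasure. Hence, with $\theta_j$ the amplitude before the step,
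$$G_{\rm new}(v)-G_{\rm old}(v)=-\theta_j\,\mathbb E_z\Big[\Pi_z(v)\sum_{y\text{ light}}u(y\mid z)h(y,v)\Big].$$
Call $v$ *bad for $z$* if the inner sum exceeds $n^{-5}$ in absolute value. By Definition 3.1, at most an $e^{-T}$ fraction of all $v$ are bad for any given $z$. Every factor is at least $1/2$, so $\theta_j\mathbb E_z\Pi_z(v)\le G_{\rm old}(v)$. Therefore
$$G_{\rm new}(v)\le(1+n^{-5})G_{\rm old}(v)+(3/2)^t\Pr_z[v\text{ is bad for }z].$$

Let $B(v)$ be the sum of the last term over all steps. There are at most $Lt$ steps, so $\mathbb E_vB(v)$ is bounded as claimed.

Let $N_r$ be the expected number of unerased coordinates after $r$ rounds. The final value of $G$ is at least the probability that everything is erased, which is at least $1-N_L$. Thus
$$1-N_L\le(1+n^{-5})^{Lt}\,\big(G_0(v)+B(v)\big).\tag{1}$$

*A round erases most coordinates.* Let $\kappa=e^{-K}$. Let $\bar\mu$ give mass $\kappa\mu(y)$ to $y\in\mathcal X$ and mass $1-\kappa$ to $\bot$. Our potential is
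$$\Psi=\mathrm{KL}(\text{current law of }x\,\|\,\bar\mu^E)\ge0 .$$
By density, a string $x$ whose unerased set is $J$ has probability at most $e^{2K|J|}\mu(x_J)$. Its $\bar\mu^E$-probability is at least $e^{-K|J|}\mu(x_J)(1-\kappa)^t$. So after $r$ rounds,
$$\Psi\le3KN_r+2t\kappa.\tag{2}$$

A step for $j$ leaves the law of $z$ unchanged. By the chain rule, it changes $\Psi$ by the average change in $\mathrm{KL}(u(\cdot\mid z)\|\bar\mu)$. Fix $z$, let $a$ be the conditional probability of the heavy values, and put
$$H=\sum_{y\text{ heavy}}u(y\mid z)\log\frac{u(y\mid z)}{\bar\mu(y)}\ge ab .$$

Before the step, the light values and $\bot$ together contribute at least $(1-a)\log(1-a)\ge-a$, by the log-sum inequality. After the step, the heavy values contribute at most $(1-\beta)H$, and $\bot$ contributes at most $-\log(1-\kappa)\le2\kappa$. Since $\beta b=10K$, the decrease is at least
$$\beta H-a-2\kappa\ge9Ka-2\kappa .$$

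Coordinate $j$ survives the round with probability at most $\mathbb E_za$. Summing over round $r+1$ and using (2) gives $9KN_{r+1}\le3KN_r+4t\kappa$. Hence $N_{r+1}\le N_r/3+t\kappa/2$, and
$$N_L\le t3^{-L}+t\kappa\le2n^{-3}.$$
Finally, $(1+n^{-5})^{-Lt}\ge1-n^{-3}$. The lemma follows from (1). ∎

### 3.2 Pruning the Selected Rows

For the rest of this section, $\Pr$ refers to a run on $X\sim\mu^n$. A *selection at time $i$* is a function $\mathbf I$ of $(\rho,X_1,\dots,X_i)$ whose value is either a subset of $[i]$ or the symbol *fail*. Let $M$ be another function of the same variables. Define the reweighted law
$$W_v(m)=\mathbb E\big[\mathbf 1\{M=m,\ \mathbf I\ne\text{fail}\}\;g_v(X_{\mathbf I})\big].$$
Put $\xi=Lt2^te^{-T}$.

**Lemma 3.4.** Suppose $|\mathbf I|\le t$ whenever $\mathbf I$ does not fail. Let $Q$ be any distribution on the values of $M$. By shrinking $\mathbf I$ or replacing it with *fail* on some outcomes, one can obtain a selection $\mathbf I'$, with reweighted law $W'_v$, such that:

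1. $\Pr[\mathbf I'=\text{fail}]\le\Pr[\mathbf I=\text{fail}]+2ne^{-K}$.
2. On every outcome with $\mathbf I'=I\neq\emptyset$, $M=m$ and $X_I=x_I$,
$$\Pr[M=m\mid X_I=x_I]>e^{K|I|}Q(m).\tag{3}$$
3. $W_v\ge(1-3n^{-3})^tW'_v-D_v$ pointwise, where $D_v\ge0$ and $\mathbb E_v\sum_mD_v(m)\le t\xi$.

*Proof.* We modify the selection in sweeps $k=t,t-1,\dots,1$. Sweep $k$ treats each pair $(m,I)$ with $|I|=k$ as follows.

If (3) fails for $x_I$, let $u(x_I)$ be the current probability of $\{M=m,\ \mathbf I=I,\ X_I=x_I\}$. Otherwise let $u(x_I)=0$. Then $u(x_I)\le e^{Kk}Q(m)\mu(x_I)$.

While the total mass of $u$ exceeds $e^{-Kk}Q(m)$, do the following.

- Let $\bar u$ be $u$ normalized to a distribution. Then $\bar u(x_I)<e^{2Kk}\mu(x_I)$ for all $x_I$.
- Choose a maximal $J\subseteq I$ for which some $x_J^*$ has marginal probability $\bar u(x_J^*)\ge e^{2K|J|}\mu(x_J^*)$. The empty set qualifies and $I$ does not. By maximality, the law $\nu$ of $x_{I\setminus J}$ under $\bar u$, given $x_J^*$, is dense.
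- On the outcomes counted by $u$ that have $X_J=x_J^*$, change the selection to $J$. Remove these outcomes from $u$.

The support of $u$ shrinks each time, so the loop ends. Declare *fail* on the outcomes still counted by $u$.

The added failure probability is at most
$$\sum_mQ(m)\sum_{I\ne\emptyset}e^{-K|I|}\le(1+e^{-K})^n-1\le2ne^{-K},$$
which proves part 1. After sweep $k$, every selection of size $k$ satisfies (3). Later sweeps involve only smaller sets, which proves part 2.

For part 3, consider one iteration of the loop, and let $a$ be the probability of the outcomes it changes. Their contribution to the reweighted law is $a\,g_v(x_J^*)\,\mathbb E_\nu g_v(x_{I\setminus J})$ before the change and $a\,g_v(x_J^*)$ after it. By Lemma 3.3, the first is at least $(1-3n^{-3})$ times the second, minus $a(5/4)^tB(v)$. The subtracted term has mean at most $a\xi$.

Within one sweep the changed events are disjoint, so their probabilities sum to at most $1$. Declaring *fail* only decreases the reweighted law. Each sweep therefore costs a factor $1-3n^{-3}$ and an error of mean total mass at most $\xi$. ∎

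### 3.3 What a Private Output Reveals

Let $Y$ be the output on $X\sim\mu^n$. Discard outputs of probability zero, which occur on no input. Define
$$\Lambda_I(y,x)=\frac{\Pr[Y=y\mid X_I=x_I]}{P_0(y)}.$$

**Lemma 3.5.** $\Pr\big[\Lambda_I(Y,X)>e^{K|I|}\text{ for some }I\ne\emptyset\big]\le n\delta+2n^{-2}$.

*Proof.* Let $\Phi=\sum_{I\subseteq[n]}e^{-K|I|}\Lambda_I$, and let $\Phi_i$ be the same sum restricted to $I\not\ni i$. Then $\Phi_i\ge1$, and $\Phi_i$ does not depend on $x_i$. For $i\notin I$, averaging $\Lambda_{I\cup\{i\}}$ over $x_i\sim\mu$ gives $\Lambda_I$. Hence
$$\mathbb E_{x_i\sim\mu}[\Phi-\Phi_i]=e^{-K}\Phi_i .$$

Let $\mathcal B_i$ be the set of pairs $(y,x)$ with $\Phi-\Phi_i>\Phi_i/(2n)$. Let $Y'$ be the output when row $i$ of $X$ is replaced by an independent sample. Then $X_i$ is independent of $Y'$ and the other rows jointly. Markov's inequality gives $\Pr[(Y',X)\in\mathcal B_i]\le2ne^{-K}$. Applying privacy for each fixed $X$ and each replacement row,
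$$\Pr[(Y,X)\in\mathcal B_i]\le2ne^{\varepsilon-K}+\delta\le2n^{-3}+\delta .$$

Outside $\bigcup_i\mathcal B_i$ we have $\Phi-1\le\sum_i(\Phi-\Phi_i)\le\Phi/2$, so $\Phi\le2$. The empty set contributes $1$ to $\Phi$. Every other term is therefore at most $1$. ∎

### 3.4 Proof of Theorem 3.2

Let $M_i$ consist of $\rho$ and the memory after $i$ rows. Let $P_{v,i}$ be its law when the rows come from $\mu_v$. We construct selections $\mathbf I_i$ of size at most $S/K$ such that the reweighted law $W_{v,i}$ of $M_i$ satisfies
$$P_{v,i}\ge(1-3n^{-3})^{it}\,W_{v,i}-D_{v,i},\qquad D_{v,i}\ge0,\qquad\mathbb E_v\sum_mD_{v,i}(m)\le it\xi .\tag{4}$$
For $i=0$, take $\mathbf I_0=\emptyset$.

Given $\mathbf I_i$, first add the index $i+1$ unless the selection has failed. The new set has size at most $t$. The row $X_{i+1}$ is independent of the past, and weighting it by $g_v$ changes its law to $\mu_v$. So the new reweighted law is obtained from $W_{v,i}$ by the same Markov kernel that takes $P_{v,i}$ to $P_{v,i+1}$. This kernel preserves the inequality in (4) and the total mass of the error.

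Next apply Lemma 3.4, where $Q$ is the law of $\rho$ times the uniform distribution on $\{0,1\}^S$. This gives $\mathbf I_{i+1}$ and (4) at time $i+1$. Since $\rho$ is independent of $X$,
$$\Pr[M_{i+1}=m\mid X_I=x_I]\le2^SQ(m).$$
By (3), $|\mathbf I_{i+1}|\le S/K$. This completes the induction.

The output $Y$ is a function of $M_n$, so (4) passes to $Y$. Apply Lemma 3.4 once more, with $M=Y$ and $Q=P_0$, and call the resulting selection $\mathbf I$. Keeping only the outcomes with $\mathbf I=\emptyset$, we obtain
$$P_v(y)\ge(1-4/n)\Pr[Y=y,\ \mathbf I=\emptyset]-D_v(y).$$
Because $t\le\min\{n,T/2+1\}$ and $T\ge10\log n$,
$$\mathbb E_v\sum_yD_v(y)\le(n+1)t\xi\le4n^4e^{-0.65T}\le1/n .$$

The selection fails with probability at most $2n(n+1)e^{-K}\le1/n$. By (3) and Lemma 3.5, it is a nonempty set with probability at most $n\delta+1/n$. Since $\Pr[Y=y,\ \mathbf I=\emptyset]\le P_0(y)$,
$$\mathbb E_v\sum_y\big(P_0(y)-P_v(y)\big)_+\le1-(1-4/n)\Pr[\mathbf I=\emptyset]+1/n\le n\delta+7/n .\qquad∎$$

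## 4 The Lower Bound for $\ell_p$ Sketches

**Theorem 4.1.** For every $p\in(0,4)\setminus\{2\}$ there are $c>0$ and $n_0$ with the following property. Suppose
$$n\ge n_0,\quad\log n\le c\sqrt d,\quad\alpha\le c(\log n)^{-(p+1)/2},\quad\varepsilon\le\frac{cd}{\log n},\quad\delta\le\frac1{4n}.$$
Then every one-pass $(\varepsilon,\delta)$-differentially private mechanism that publishes an $(\alpha,p)$-sketch uses at least $cd^2/\log n$ bits of memory. This holds even for the random-order version.

We may assume that $d$ is even, by setting one column to zero if necessary. Let $\mathcal X=\mathcal V=\{\pm1\}^d$. Choose $\lambda\in(0,\pi/4]$ with $\sin^2\lambda=20\log n/d$, and set
$$h(x,v)=\tfrac12\big(\cos(\lambda\langle x,v\rangle)-\cos^d\lambda\big).$$
Note that $\cos^d\lambda\le e^{-d\sin^2\lambda/2}=n^{-10}$.

**Lemma 4.2.** The function $h$ is a $(d/8,d/8,n^{-5})$-extractor.

*Proof.* We have $|h|\le1$, and $h(\cdot,v)$ has mean zero. Let $b=T=d/8$, let $f$ be as in Definition 3.1, and put $\varphi=f/\mu$. We use Theorem 2.1 with $\tau=\tan\lambda$, for which $1/r'=\sin^2\lambda$.

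Since $e^{\mathrm i\lambda\langle x,v\rangle}=\cos^d\lambda\prod_k(1+\mathrm i\tau x_kv_k)$,
$$\sum_xf(x)e^{\mathrm i\lambda\langle x,v\rangle}=\cos^d\lambda\cdot\mathcal T\varphi(v).$$
From $0\le\varphi\le e^b$ and $\mathbb E\varphi\le1$ we get $\|\varphi\|_r\le e^{b/r'}$. Hence $\mathbb E_v|\mathcal T\varphi(v)|^{r'}\le e^b$. By Markov's inequality, outside an $e^{-T}$ fraction of all $v$,
$$|\mathcal T\varphi(v)|\le e^{(b+T)\sin^2\lambda}=n^5 .$$
For such $v$, we have $|\sum_xf(x)h(x,v)|\le\frac12(n^{-5}+n^{-10})\le n^{-5}$. ∎

Fix $v$, and put $Z=\langle x,v\rangle/\sqrt d$ and $\omega=\lambda\sqrt d=\Theta(\sqrt{\log n})$. With covariances taken under $\mu$,
$$\Delta:=\mathbb E_{\mu_v}|Z|^p-\mathbb E_\mu|Z|^p=\tfrac18\,\mathrm{Cov}(|Z|^p,\cos\omega Z).$$
This quantity does not depend on $v$.

**Lemma 4.3.** For $p\in(0,4)\setminus\{2\}$ and $n\ge n_0(p)$, we have $|\Delta|=\Omega_p\big((\log n)^{-(p+1)/2}\big)$.

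*Proof.* For $u>0$, put $s=u/\sqrt d$ and $C(u)=\mathrm{Cov}(\cos uZ,\cos\omega Z)$. Then
$$\begin{aligned}C(u)&=\tfrac12\big[\cos^d(s-\lambda)+\cos^d(s+\lambda)\big]-\cos^ds\,\cos^d\lambda\\&=\sum_{k\ge2\text{ even}}\binom dk(\cos s\cos\lambda)^{d-k}(\sin s\sin\lambda)^k .\end{aligned}\tag{5}$$
Every term of the sum is nonnegative because $d$ is even. For $u\in[\omega,\omega+1]$ we have $\cos^d(s-\lambda)=\mathbb E\cos((u-\omega)Z)\ge1/2$. On this interval, $C(u)\ge1/4-n^{-10}\ge1/5$.

*The case $p<2$.* By scaling, $\int_0^\infty(1-\cos uz)u^{-p-1}du=I_p|z|^p$ for a constant $0<I_p<\infty$. Hence
$$-8I_p\Delta=\int_0^\infty C(u)u^{-p-1}du\ge\tfrac15(\omega+1)^{-p-1}.$$

*The case $2<p<4$.* Now $\int_0^\infty(\cos uz-1+u^2z^2/2)u^{-p-1}du=I_p|z|^p$ for a constant $0<I_p<\infty$. Expanding $Z^2$ gives $\mathrm{Cov}(Z^2,\cos\omega Z)=-2\vartheta$, where
$$\vartheta=\tfrac{d-1}2\sin^2\lambda\,\cos^{d-2}\lambda\le20\,n^{-10}\log n .$$
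Therefore $8I_p\Delta=\int_0^\infty(C(u)-\vartheta u^2)u^{-p-1}du$.

The $k=2$ term of (5) equals $\vartheta\,d\sin^2s\cos^{d-2}s$. We have $\sin^2s\ge s^2(1-s^2/3)$ and $\cos^{d-2}s\ge1-(d-2)s^2/2$, so this term is at least $\vartheta u^2\max\{0,1-u^2/2\}$. It follows that
$$C(u)-\vartheta u^2\ge\tfrac15\mathbf 1_{[\omega,\omega+1]}(u)-\vartheta\min\{u^2,u^4\}.$$
The integral of $\min\{u^2,u^4\}u^{-p-1}$ is finite for $2<p<4$. Thus $8I_p\Delta\ge\frac15(\omega+1)^{-p-1}-O_p(\vartheta)$. ∎

*Proof of Theorem 4.1.* Fix $v$ and let $m_0=\mathbb E_\mu|Z|^p\le3$. Under $\mu^n$ and $\mu_v^n$, the value $F_p(A,v/\sqrt d)$ is an average of $n$ independent variables of variance $O(1)$. Its mean is $m_0$ and $m_0+\Delta$ respectively, and $|\Delta|\le3/4$.

By Chebyshev's inequality and Lemma 4.3, this value is within $|\Delta|/4$ of its mean with probability $1-o(1)$ as $n\to\infty$. In that case an accurate estimate errs by at most $6\alpha$, which is less than $|\Delta|/4$ if $c$ is small. Independent, identically distributed rows are already in random order, so the accuracy guarantee applies.

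Consider the test that accepts when $\hat F(v/\sqrt d)$ is closer to $m_0+\Delta$ than to $m_0$. It accepts with probability at least $2/3-o(1)$ under $\mu_v^n$, and at most $1/3+o(1)$ under $\mu^n$.

Replace the output by the list of the results of these $2^d$ tests. This preserves privacy and memory, and it makes the set of outputs finite. Now $\mathrm{TV}(P_v,P_0)\ge1/3-o(1)$ for every $v$.

For small $c$, Lemma 4.2 gives the hypotheses of Theorem 3.2, with $T=d/8$ and $K=d/(160L)$. If $S\le KT/2$, that theorem bounds the average distance by $1/4+7/n$, a contradiction for large $n$. Hence $S>d^2/(2560L)$. ∎

**Remark 4.4.** In [Upa14], neighbouring matrices differ by a rank-one matrix of norm at most $1$. After our sign matrices are divided by $2\sqrt d$, replacing a row is such a change. Theorem 4.1 therefore also holds under that notion of privacy, for estimates of $\|Av\|_p^p$ with error $\alpha\|Av\|_p^p+\alpha n(4d)^{-p/2}$ on unit vectors $v$.

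## 5 Matching Mechanisms

Throughout this section $p>0$ is fixed, $d$ is large, $d^{p+3}\le n\le\mathrm{poly}(d)$, and $1/\mathrm{polylog}(d)\le\alpha,\varepsilon\le1$.

### 5.1 Counting with Relative Error

Let $\mathcal Q$ be a family of $\{0,1\}$-valued functions on a set $\mathcal U$, with $|\mathcal U|,|\mathcal Q|\le2^\ell$. For $\alpha\le1/10$ and $\gamma,\beta\in(0,1)$, put
$$R=\Big\lfloor\frac\ell{\alpha\gamma}\Big\rfloor+1,\qquad B=\Big\lceil\frac{C_0(\ell+\log(R/\beta))}{\alpha\gamma\varepsilon}\Big\rceil,$$
where $C_0$ is a large absolute constant. The following mechanism runs private multiplicative weights with a fresh batch in each round.

> **Initialization.** Let $P$ be uniform on $\mathcal U$.
>
> **Data-structure update.** Repeat at most $R$ times.
>
> 1. Read the next $B$ items as a batch $E$.
> 2. Give each pair $(q,\sigma)\in\mathcal Q\times\{\pm1\}$ the score $\sigma(q(E)-q(P))-2\alpha q(P)$. Give the option *stop* the score $3\gamma$.
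> 3. Choose an option by the exponential mechanism with parameter $\varepsilon$, and discard $E$.
> 4. On *stop*, leave the loop. Otherwise multiply $P$ by $e^{\sigma\alpha q}$ and normalize.
>
> **Output.** Publish $P$, represented by the list of chosen pairs.

**Lemma 5.1.** This mechanism is $(\varepsilon,0)$-private and uses $O((R+B)\ell)$ bits. On a randomly ordered multiset $D$ of at least $RB$ items, with probability at least $1-\beta$,
$$|q(P)-q(D)|\le10(\alpha q(D)+\gamma)\qquad\text{for all }q\in\mathcal Q .$$

*Proof.* The memory holds one batch and the list of pairs. A changed item lies in at most one batch. The choice made from that batch is private, and later choices depend on the item only through it. This proves privacy.

By Lemma 2.3 and the guarantee of the exponential mechanism, two events hold in all rounds with probability at least $1-\beta$. First, $|q(E)-q(D)|\le(\alpha q(D)+\gamma)/8$ for all $q$. Second, the chosen score is within $\gamma$ of the best.

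Write $g=\alpha q(P)+\gamma$ and $w=q(D)-q(P)$. The first event gives $|q(E)-q(D)|\le(g+|w|)/8$.

If $(q,\sigma)$ is chosen, its score is at least $2\gamma$, so $\sigma(q(E)-q(P))\ge2g$. Hence $\sigma w+|w|/8\ge15g/8$, which implies $\sigma w\ge g$. The update then decreases $\mathrm{KL}(D\|P)$ by
$$\sigma\alpha q(D)-\log\big(1+q(P)(e^{\sigma\alpha}-1)\big)\ge\alpha\big(\sigma w-\alpha q(P)\big)\ge\alpha\gamma .$$
Initially $\mathrm{KL}(D\|P)\le\ell$, so the mechanism chooses *stop* within $R$ rounds.

At that point every score is at most $4\gamma$, so $|q(E)-q(P)|\le4g$ for all $q$. Hence $|w|\le5g\le5(\alpha q(D)+\alpha|w|+\gamma)$. The claim follows because $\alpha\le1/10$. ∎

### 5.2 Private $\ell_p$ Sketches

**Theorem 5.2.** Under the assumptions of this section, an $(\varepsilon,0)$-differentially private $(\alpha,p)$-sketch can be published in one pass using

1. $\tilde O(d^{\max\{2,p/2\}})$ bits, in random order;
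2. $\tilde O(d^{\max\{3,p\}})$ bits, in arbitrary order;
3. $\tilde O(d^{p/2})$ bits, in arbitrary order, if $p$ is an even integer.

*Proof.* We may assume $\alpha\le1/10$. It suffices to achieve error $O_p(\alpha)(F_p+1)$ and then rescale $\alpha$.

*Levels.* Let $t_j=\alpha^{1/p}(1+\alpha)^j$ for $0\le j\le J$, where $J$ is the first index with $t_J\ge\sqrt d$. Then $J=\mathrm{polylog}(d)$. Put $c_0=t_0^p$ and $c_j=t_j^p-t_{j-1}^p$, and define $\psi(z)=\sum_jc_j\mathbf 1\{|z|\ge t_j\}$. We have
$$\psi(z)\le|z|^p\ \text{ for all }z,\qquad\psi(z)\ge\frac{|z|^p}{(1+\alpha)^p}-\alpha\ \text{ for }|z|\le\sqrt d .\tag{6}$$
Write $s_j=\max\{1,t_j\}$, so that $1\le s_j\le2\sqrt d$.

*Encoding.* At level $j$, take $\Pi_j$ from Lemma 2.2 with $\zeta=\alpha t_j/(2\sqrt d)$. If it would have more than $d$ rows, use the identity instead. Encode a vector $x$ as $x^{(j)}$ by computing $\Pi_jx$, truncating its coordinates to $[-n,n]$, and rounding them toward zero to multiples of $1/n$. An encoding has $\ell_j=\tilde O(d/s_j^2)$ bits.

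Fix a unit vector $v$, and apply Lemma 2.2 to the pairs $(a_i,v)$, $(a_i,a_i)$ and $(v,v)$ at every level. With probability $1-o(1)$, all these estimates hold. In that case nothing is truncated, and rounding changes an inner product by at most $4d/n\le\alpha t_0/2$. Hence
$$|\langle a_i^{(j)},v^{(j)}\rangle-\langle a_i,v\rangle|\le\alpha t_j\qquad\text{for all }i,j .$$

Let $D_j$ be the multiset of encoded rows, and let $q_j(y)=\mathbf 1\{|\langle y,v^{(j)}\rangle|\ge t_j\}$. For $z=\langle a_i,v\rangle$,
$$\psi\Big(\frac z{1+\alpha}\Big)\le\sum_jc_jq_j(a_i^{(j)})\le\psi\Big(\frac z{1-\alpha}\Big).$$
Averaging over $i$ and using (6),
$$\Big|\sum_jc_jq_j(D_j)-F_p(A,v)\Big|\le O_p(\alpha)\,(F_p(A,v)+1).\tag{7}$$

*Part 1.* Run Lemma 5.1 at all levels in parallel. At level $j$, the family $\mathcal Q$ has one threshold query for each possible value of $v^{(j)}$. Use privacy parameter $\varepsilon/(J+1)$, failure probability $1/n$, and
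$$\gamma_j=\frac\alpha{(J+1)s_j^p}.$$
Publish the matrices $\Pi_j$ and the resulting distributions $P_j$. The encodings act row by row and are chosen independently of the data, so the output is $(\varepsilon,0)$-private.

Set $\hat F(v)=\sum_jc_jq_j(P_j)$. Since $\sum_jc_j\gamma_j\le\alpha$, Lemma 5.1 and (7) give the required accuracy.

Level $j$ needs $RB=\tilde O(\ell_j^2/\gamma_j^2)=\tilde O(d^{\max\{2,p\}})\le n$ rows. Its memory is
$$\tilde O(\ell_j^2/\gamma_j)=\tilde O(d^2s_j^{p-4})\le\tilde O(d^{\max\{2,p/2\}}).$$

*Part 2.* At level $j$, choose a uniformly random sequence of $RB$ distinct positions and store the encoded rows at those positions. Then run Lemma 5.1 on them in that order. They are distributed as the first $RB$ items of a randomly ordered stream, so the analysis is unchanged. The memory is $\tilde O(\ell_j^3/\gamma_j^2)=\tilde O(d^3s_j^{2p-6})\le\tilde O(d^{\max\{3,p\}})$.

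*Part 3.* This is the standard noisy Euclidean sketch, applied to tensor powers. Let $A'$ have rows $a_i^{\otimes p/2}$, and let $v'=v^{\otimes p/2}$. Then $v'$ is a unit vector and $\|A'v'\|_2^2=nF_p(A,v)$.

Maintain $\Omega A'$ for an $r\times n$ matrix $\Omega$ of random signs, with $r=O(\alpha^{-2})$. This takes $\tilde O(d^{p/2})$ bits. Each row of $A'$ has $\ell_1$-norm at most $d^{p/2}$. So publishing $Y=\Omega A'+N$ is private, where $N$ has independent Laplace entries of scale $2rd^{p/2}/\varepsilon$.

With probability $0.9$, $\|\Omega A'v'\|_2^2/(rn)=(1\pm\alpha)F_p(A,v)$ [AMS99]. Also $\mathbb E\|Nv'\|_2^2/(rn)=\tilde O(d^p/n)=\tilde O(d^{-3})$. By Markov's inequality and the triangle inequality, $\hat F(v)=\|Yv'\|_2^2/(rn)$ is accurate with probability at least $0.8$. ∎

### 5.3 The Non-private Bounds

The bounds below are essentially those of [Ind06, LWW21]. We verify them for the error measure of Problem 1.

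**Proposition 5.3.** Under the assumptions of this section, with $\alpha\le1/4$, the optimal memory of a non-private $(\alpha,p)$-sketch is $\tilde\Theta(d^{\max\{1,p/2\}})$, in both arbitrary and random order.

*Proof.* For the upper bound, keep $\tilde O(1/\gamma_j)$ uniformly sampled encoded rows at each level $j$. By Lemma 2.3, they estimate $q_j(D_j)$ within $\alpha q_j(D_j)+\gamma_j$ for a fixed $v$. Accuracy follows from (7), after rescaling $\alpha$. Level $j$ uses $\tilde O(\ell_j/\gamma_j)=\tilde O(ds_j^{p-2})$ bits.

For the lower bound we use indexing. With shared randomness, a one-way message from which any one of $N$ bits can be recovered with probability $2/3$ has length $\Omega(N)$ [KNR99]. The sender builds $A$, streams it in random order, and sends the memory.

If every row equals $a\in\{0,1\}^d$, the query $e_k$ reveals $a_k$. This gives $\Omega(d)$.

For $p>2$, let $C$ be a large constant depending on $p$. Put $H=(C\log d)^{p/2}$ and $N=\lfloor d^{p/2}/(20H)\rfloor$. A random choice gives $u_1,\dots,u_N\in\{\pm1\}^d$ with $|\langle u_k,u_l\rangle|\le\sqrt{Cd\log d}$ for $k\ne l$. Include $\lfloor n/N\rfloor$ copies of $u_k$ when the $k$-th bit is $1$, and fill the remaining rows with zeros.

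Then $F_p(A,u_k/\sqrt d)$ is at least $10H$ if the $k$-th bit is $1$, and at most $H$ otherwise. The sketch distinguishes these cases, so it needs $\Omega(N)$ bits. ∎

The lower bound of Proposition 5.3 applies to private mechanisms as well. Together with Theorems 4.1 and 5.2, it establishes every entry of Table 1.
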